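# Instance-optimal Generalisation Bounds for Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ledent, Alves, Lei and Kloft proved that $\widetilde O(d^{3/2}\sqrt r)$ samples suffice for nuclear norm inductive matrix completion under any sampling distribution, with $d$ features and rank $r$. That rate describes only the hardest distributions. We determine the rate of every individual instance. (1) For arbitrary side information, sampling distribution and sample size $N$, we bound the generalisation gap by an explicit quantity built from log-determinants and a partition of the entries. The bound implies theirs and can be smaller by a power of $d$. (2) For the clipped absolute loss, we prove a minimax lower bound that matches it on every instance, up to logarithmic factors and an additive term $d/N$. The lower bound covers algorithms that know the sampling distribution and predict outside the model class. (3) We show that the additive term cannot be reduced by a power of $d$, and that second moments do not determine the rate.

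## 1 Introduction

In inductive matrix completion (IMC), the rows and columns of a partly observed matrix come with feature vectors, collected in matrices $X$ and $Y$. One predicts with $XMY^\top$ under a constraint $\|M\|_*\le\mathcal M$. The main theorem of Ledent, Alves, Lei and Kloft [1, Theorems 3.1 and A.1] bounds the generalisation gap, for every sampling distribution $p$, by

$$\widetilde O\left(\sqrt{\frac{\ell b\,\mathbf{xy}\,\mathcal M\sqrt d}{N}}+\frac{\ell\,\mathbf{xy}\,\mathcal M}{N}+\frac b{\sqrt N}\right).\tag{1}$$

Here the loss is $\ell$-Lipschitz and bounded by $b$, and $\mathbf x,\mathbf y$ are the largest feature norms. For unit features and $\mathcal M=d\sqrt r$, the sample complexity is $\widetilde O(d^{3/2}\sqrt r)$.

Bound (1) ignores both $p$ and the directions of the features. Its authors ask for bounds that respond better to how the features are aligned [1, Section J.2]. We give one that is nearly optimal on every instance. Our contributions are as follows.

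1. We define a complexity $\Psi_N(p)$ and show that it controls the generalisation gap, in both a population and a data-dependent form (Theorem 3.1).
2. We prove a matching minimax lower bound for **every** $X,Y,p,\mathcal M$ and $N$ (Theorem 3.2). No incoherence, independence or tail condition on the features is needed.
3. We recover (1), give examples with polynomial gains, and exhibit two distributions with equal second moments whose sample complexities are $\widetilde O(d)$ and $\widetilde\Omega(d^2)$.

*Table 1: Leading terms without logarithms, for unit features, $\ell=b=1$ and $\mathcal M=d\sqrt r$. Here $\sigma_*^2=\max(\Vert\mathbb E xx^\top\Vert,\Vert\mathbb E yy^\top\Vert)$.*

| Result | Generalisation gap | Tightness |
|---|---|---|
| [1, Theorem 3.1] | $\sqrt{d^{3/2}\sqrt r/N}$ | for some $(X,Y,p)$ |
| [1, Proposition 3.2] | $\sqrt{rd^2\sigma_*^2/N}$ | for some $(X,Y,p)$ |
| This paper | $\Psi_N(p)$, at most either of the above | for every $(X,Y,p)$, up to $d/N$ |

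## 2 Related work

**Matrix completion.** Shamir and Shalev-Shwartz [2] obtained the distribution-free rate without side information by separating frequent entries from rare ones. Weighted trace norms are treated in [3] and Schatten quasi-norms in [4].

**Inductive matrix completion.** Bound (1) improved on the earlier rate $rd^2$ [5]. Its proof separates a few high-variance directions of the feature space from the others. Later work gives sharper guarantees for noisy low-rank targets, assuming uniform sampling and incoherence [6, 7]. We know of no published lower bound that matches an upper bound for each choice of side information and sampling distribution.

**Distribution-specific rates.** The closest work in spirit is that of Sabato, Srebro and Tishby [8] on Euclidean large-margin classifiers. Their lower bound requires independent sub-Gaussian features and concerns margin-error minimisers. They also observe that covariance information is insufficient for general distributions.

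**Sources of the techniques.** Log-determinants are a standard complexity measure for kernels [9], and we use their first-order conditions as in optimal design [10]. The operators $T_\rho$ below reflect the row and column structure of the noncommutative Khintchine inequality [11]. Lemma C.2 is a saddle-point, ridge version of the reweighting theorem of Cohen et al. [12]. Applying it repeatedly resembles a Forster decomposition [13]. Lemma C.3 uses Maurey's empirical method [14], and Lemma C.1 is a spherical form of Assouad's argument [15].

## 3 Main results

**Notation and setting.** Let $X\in\mathbb R^{m\times d_1}$ and $Y\in\mathbb R^{n\times d_2}$ have rows $x_i$ and $y_j$. Put $d=\max(d_1,d_2)$ and $\mathcal F_{\mathcal M}=\{XMY^\top:\|M\|_*\le\mathcal M\}$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm Fr}$. The letters $C,c$ denote positive universal constants.

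The sample $S$ consists of $N$ independent copies $(\xi_o,g_o)$ of a pair $(\xi,g)$. The entry $\xi$ has law $p$ on $[m]\times[n]$, and the conditional law of the label $g$ is arbitrary. The empirical distribution of the entries is $\hat p$. We write $p_B$ for $p$ conditioned on a set $B$.

The loss $l:\mathbb R^2\to[0,b]$ is $\ell$-Lipschitz in its first argument. Let $l(Z)=\mathbb E\,l(Z_\xi,g)$, let $\hat l_S(Z)$ be its empirical version, and let $\hat Z_S$ minimise $\hat l_S$ over $\mathcal F_{\mathcal M}$. Set

$$\mathrm{Gap}=\sup_{Z\in\mathcal F_{\mathcal M}}\big(l(Z)-\hat l_S(Z)\big),\qquad z_{(i,j)}=\frac{\ell\mathcal M}{b}\,x_iy_j^\top,$$

$$R=\max_\xi\|z_\xi\|_{\rm Fr},\qquad L=\log(2+d+N+R).$$

### 3.1 The complexity of an instance

Operators act on the Euclidean space $\mathbb R^{d_1\times d_2}$, and $z\otimes z$ is the map $M\mapsto\langle z,M\rangle z$. Let $\mathcal P$ be the set of pairs $\rho=(\rho_1,\rho_2)$ of positive semidefinite matrices, of sizes $d_1$ and $d_2$, with $\operatorname{Tr}\rho_1+\operatorname{Tr}\rho_2=1$. Define

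$$T_\rho M=\rho_1M+M\rho_2 .$$

Then $0\preceq T_\rho\preceq I$ and $\operatorname{Tr}T_\rho\le d$. For a random matrix $W$,

$$\mathsf V(W):=\max\big(\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|\big)=\max_{\rho\in\mathcal P}\mathbb E\langle W,T_\rho W\rangle.\tag{2}$$

A subscript on $\mathbb E$ or $\mathsf V$ gives the law of $\xi$. For a distribution $q$ on entries, let $\Sigma_q=\mathbb E_q\,z_\xi\otimes z_\xi$ and

$$\mathcal D(q)=\max_{\rho\in\mathcal P}\ \log\det\big(I+\Sigma_q^{1/2}T_\rho\Sigma_q^{1/2}\big).$$

The function being maximised is concave in $\rho$. The complexity of the instance is

$$\Psi_N(p)=\min_{\mathcal B}\sum_{B\in\mathcal B}\min\left\{p(B),\ \sqrt{\frac{p(B)\,\mathcal D(p_B)}{N}}\right\},\tag{3}$$

where $\mathcal B$ ranges over the partitions of the support of $p$. Each block is either given up, at the price of its mass, or learnt as a problem of dimension $\mathcal D(p_B)$.

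### 3.2 Matching upper and lower bounds

**Theorem 3.1.** *For all $X,Y,p,\mathcal M,N$, every loss as above and every label distribution,*

$$\mathbb E\,l(\hat Z_S)-\inf_{\mathcal F_{\mathcal M}}l\ \le\ \mathbb E\,\mathrm{Gap}\ \le\ Cb\left(\sqrt{\log(2d)}\,\Psi_N(p)+\frac{d\log(2d)}N\right).\tag{4}$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$, Gap is at most the right side of (4) plus $b\sqrt{\log(1/\delta)/(2N)}$. Also, with probability at least $1-\delta$,*

$$\mathrm{Gap}\le Cb\left(\sqrt{\log(2d)}\,\Psi_N(\hat p)+\sqrt{\frac{\log(2/\delta)}N}\right).\tag{5}$$

For the lower bound, let $\Phi$ denote clipping to $[-\frac b{2\ell},\frac b{2\ell}]$. The clipped absolute loss $l_0(u,g)=\ell|\Phi(u)-\Phi(g)|$ satisfies our assumptions. Its minimax excess risk on the given instance is

$$\mathcal E_N(p)=\inf_{\hat Z}\ \sup_{\text{laws of }g\text{ given }\xi}\Big(\mathbb E\,l_0(\hat Z)-\inf_{\mathcal F_{\mathcal M}}l_0\Big).$$

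The infimum covers all randomised algorithms with output in $\mathbb R^{m\times n}$. They may depend on $X,Y,\mathcal M$ and $p$. Taking $g\equiv0$ shows that $\mathcal E_N(p)\ge0$.

**Theorem 3.2.** *For all $X,Y,p,\mathcal M,N$,*

$$b\,\Psi_N(p)\le CL^4\Big(\mathcal E_N(p)+\frac bN\Big)+\frac{bd}N .$$

Combining the two theorems gives the following.

**Corollary 3.3.** *The quantities $\mathcal E_N(p)+bd/N$ and $b\Psi_N(p)+bd/N$ agree up to a factor $CL^4$. For every loss as above and every label distribution,*

$$\mathbb E\,\mathrm{Gap}\le CL^{9/2}\big(\mathcal E_N(p)+bd/N\big).\tag{6}$$

Thus, for $l_0$, empirical risk minimisation is nearly minimax on each instance separately, although it does not use $p$.

**Remark.** The proofs never use that $z_\xi$ has rank one, so they apply to general trace regression. They also cover the adjusted trace norm of [1] with known $p$, which amounts to a change of side information.

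### 3.3 Comparison with earlier bounds

**Proposition 3.4.** *Let $q$ be a distribution on entries and $\Gamma_q=\mathbb E_q\|x_i\|^2\|y_j\|^2\le\mathbf x^2\mathbf y^2$.*

*(a) We have $\mathcal D(q)\le(\ell\mathcal M/b)\sqrt{d\,\Gamma_q}$.*

*(b) Suppose $z_\xi=z'_\xi+z''_\xi$ on the support of $q$, with all $z'_\xi$ in one subspace of dimension $h$. Then $\mathcal D(q)\le h\log(1+R^2)+\mathsf V_q(z'')$.*

Take the partition with a single block. Part (a) bounds the first term of (5) by $C\sqrt{\ell b\,\mathbf{xy}\,\mathcal M\sqrt d\log(2d)/N}$, which gives (1). Part (b) with $h=0$ gives the leading term of [1, Proposition 3.2].

For a simple gain over both, consider features with an intercept: $x_i=y_i=(e_0+e_i)/\sqrt2$ for $1\le i\le d-1$. Let $p$ be uniform, $\ell=b=1$ and $\mathcal M=d\sqrt r$ with $r\ge1$. The two results of [1] give sample complexities $d^{3/2}\sqrt r$ and $rd^2$. Part (b), with $z''=\mathcal Me_ie_j^\top/2$ and $h=2d-1$, gives $\widetilde O(rd)$.

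The next proposition shows that the partition in (3) is needed, because no function of $\Sigma_p$ and the feature norms can describe the rate.

**Proposition 3.5.** *Let $k\ge2$, $d=k+1$, $\ell=b=1$ and $\mathcal M=k^2$. There are $X,Y$ with unit rows and distributions $p,p'$ with $\Sigma_p=\Sigma_{p'}$ such that, for all $N\ge k^2$,*

$$\mathbb E\,\mathrm{Gap}\le C\log(2k)\sqrt{\frac kN}\ \text{ under }p,\qquad \mathcal E_N(p')+\frac1N\ge\frac{ck}{\sqrt{N\log(2N)}}.$$

The additive term is needed as well.

**Proposition 3.6.** *For every $\epsilon\in(0,1)$, inequality (6) becomes false if $d/N$ is replaced by $d^{1-\epsilon}/N$, whatever fixed power of $L$ is allowed.*

## A Proof of Theorem 3.1

From now on we multiply predictions and labels by $\ell/b$ and divide the loss by $b$. The loss is then 1-Lipschitz with values in $[0,1]$, and $\Phi$ clips to $[-\frac12,\frac12]$. The predictors are $\xi\mapsto\langle M,z_\xi\rangle$, with $M$ in the nuclear unit ball $\mathbb B$.

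**Preliminary discussion.** As in [1], we split the features into a part handled by covering numbers and a part handled by matrix concentration. We do this separately in each block, using the maximiser in $\mathcal D$ to choose the split. The second parts of all blocks are then treated together, so the term $d/N$ is paid only once.

*Proof of Theorem 3.1.* For every fixed $Z\in\mathcal F_{\mathcal M}$ we have $\mathbb E\,\hat l_S(\hat Z_S)\le l(Z)$. This gives the first inequality in (4). The other claims follow from Lemma E.1 and Theorem A.1. ∎

**Theorem A.1.** *Let $\widehat{\mathfrak R}=\frac1N\mathbb E_\sigma\sup_{M\in\mathbb B}\sum_o\sigma_o\,l(\langle M,z_{\xi_o}\rangle,g_o)$, where the $\sigma_o$ are independent uniform signs. Then*

$$\widehat{\mathfrak R}\le C\sqrt{\log(2d)}\,\Psi_N(\hat p),\qquad \mathbb E\widehat{\mathfrak R}\le C\sqrt{\log(2d)}\,\Psi_N(p)+\frac{d\log(2d)}N.$$

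We need two lemmas. The symbols $\gamma_o,\gamma_a$ denote independent standard Gaussians. For a finite family $z'$ and a distribution $\hat q$ on its indices, let $\mathcal N(\epsilon)$ be the least number of $\epsilon$-balls, with arbitrary centres, that cover $\mathbb B$ in the seminorm $(\mathbb E_{\hat q}\langle M,z'\rangle^2)^{1/2}$. Put

$$\mathcal I(z',\hat q)=\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon .$$

**Lemma A.2.** *Let $J_1,\dots,J_s$ be disjoint nonempty finite sets, and let $\hat q_t$ be uniform on $J_t$. For $o$ in their union, let $\varphi_o:\mathbb R\to[0,1]$ be 1-Lipschitz and let $z'_o,z''_o$ be matrices. Then*

$$\mathbb E_\sigma\sup_{M\in\mathbb B}\sum_o\sigma_o\varphi_o(\langle M,z'_o+z''_o\rangle)\le C\sum_t\sqrt{|J_t|}\,\mathcal I(z',\hat q_t)+C\,\mathbb E\Big\|\sum_o\gamma_oz''_o\Big\|.$$

*Proof.* By Jensen's inequality, we may replace $\sigma_o$ by $\gamma_o$ at the cost of a factor $\sqrt{\pi/2}$. Let $\|\cdot\|_t$ be the seminorm associated with $\hat q_t$. Since the $\varphi_o$ are bounded and Lipschitz, the increment of the resulting Gaussian process between $M$ and $M'$ has variance at most

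$$2\sum_t|J_t|\min(1,\|M-M'\|_t^2)+2\sum_o\langle M-M',z''_o\rangle^2 .$$

Take centred Gaussian processes $\Theta^t$ with covariances $\exp(-\|M-M'\|_t^2)$, independent of each other and of the $\gamma_o$. Their increments have variance $2(1-e^{-\|M-M'\|_t^2})$. This lies between $\min(1,\|M-M'\|_t^2)$ and twice that number. By the Sudakov–Fernique inequality, the expected supremum of our Gaussian process is at most that of

$$\sum_t\sqrt{2|J_t|}\,\Theta^t_M+\sqrt2\,\Big\langle M,\sum_o\gamma_oz''_o\Big\rangle .$$

Dudley's inequality gives $\mathbb E\sup_{\mathbb B}\Theta^t\le C\,\mathcal I(z',\hat q_t)$. Duality between the nuclear and spectral norms handles the last term. ∎

**Lemma A.3.** *Let $q$ be a distribution on entries and $\mathcal D=\mathcal D(q)$. On the support of $q$ there are a decomposition $z_\xi=z'_\xi+z''_\xi$ and a function $\chi\ge0$ such that $\mathsf V_q(z'')\le2\mathcal D$, $\mathbb E_q\chi\le2\mathcal D$, and*

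$$\mathcal I(z',\hat q)\le C\sqrt{\mathcal D\log(2d)+\mathbb E_{\hat q}\chi}$$

*for every distribution $\hat q$ on that support.*

*Proof.* Write $\Sigma=\Sigma_q$ and let $\rho$ attain $\mathcal D$. Let $(e_a)$ be an orthonormal eigenbasis of $\Sigma^{1/2}T_\rho\Sigma^{1/2}$, with eigenvalues $\lambda_a$. Put

$$U_a=\Sigma^{1/2}e_a,\qquad W=\sum_a\frac{\gamma_aU_a}{\sqrt{1+\lambda_a}} .$$

The derivative of the log-determinant at $\rho$ towards any $\rho'\in\mathcal P$ is nonpositive. This means

$$\mathbb E\langle W,T_{\rho'}W\rangle=\sum_a\frac{\langle U_a,T_{\rho'}U_a\rangle}{1+\lambda_a}\le\sum_a\frac{\lambda_a}{1+\lambda_a}\le\mathcal D.$$

By (2) and Lemma E.3(a),

$$\mathsf V(W)\le\mathcal D,\qquad\mathbb E\|W\|\le\sqrt{2\mathcal D\log(2d)}.\tag{A.1}$$

Let $\psi_\xi$ be the coordinate vector of $\Sigma^{-1/2}z_\xi$ in the basis $(e_a)$, using the pseudoinverse. Then $z_\xi=\sum_a\psi_{\xi,a}U_a$ and $\mathbb E_q\psi\psi^\top\preceq I$. Let $\mathcal H=\{a:\lambda_a>1\}$, and note that $h:=|\mathcal H|\le\mathcal D/\log2\le2\mathcal D$. Define

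$$z'_\xi=\sum_{a\in\mathcal H}\psi_{\xi,a}U_a,\qquad z''_\xi=z_\xi-z'_\xi,\qquad\chi(\xi)=\sum_{a\in\mathcal H}\psi_{\xi,a}^2 .$$

Then $\mathbb E_q\chi\le h$. For every $M$,

$$\mathbb E_q\langle M,z''\rangle^2\le\sum_{a\notin\mathcal H}\langle M,U_a\rangle^2\le2\,\mathbb E\langle M,W\rangle^2 .$$

Hence $\mathsf V_q(z'')\le2\mathsf V(W)\le2\mathcal D$.

It remains to bound the covering numbers. Put $t(M)=(\langle M,U_a\rangle/\sqrt{1+\lambda_a})_{a\in\mathcal H}$. The set $t(\mathbb B)$ has Gaussian width at most $\mathbb E\|W\|$. By Sudakov's minoration and (A.1), it is covered by $\exp(C\mathcal D\log(2d))$ Euclidean unit balls.

Let $\hat S=(\mathbb E_{\hat q}\psi_a\psi_{a'})_{a,a'\in\mathcal H}$ and $A=(I+\hat S)^{1/2}\operatorname{diag}(\sqrt{1+\lambda_a})_{a\in\mathcal H}$. Then

$$\mathbb E_{\hat q}\langle M,z'\rangle^2\le\|A\,t(M)\|^2,\qquad 2\log\det A\le\mathbb E_{\hat q}\chi+\mathcal D.$$

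All singular values of $A$ are at least 1. By comparing volumes, the image of a unit ball under $A$ is therefore covered by $(3/\epsilon)^h\det A$ balls of radius $\epsilon\le1$. Consequently

$$\log\mathcal N(\epsilon)\le C\mathcal D\log(2d)+\mathbb E_{\hat q}\chi+2\mathcal D\log(C/\epsilon).$$

Integrating the square root proves the lemma. ∎

*Proof of Theorem A.1.* We start with the bound in expectation. Fix a partition attaining $\Psi_N(p)$. Call a block active if the second term of its minimum in (3) is the smaller one. A sample point in an inactive block contributes at most 1 to $N\widehat{\mathfrak R}$. These points contribute at most $N\Psi_N(p)$ in expectation.

Apply Lemma A.3 to $p_B$ for every active $B$, and put $z''=0$ elsewhere. Then

$$N\,\mathsf V_p(z'')\le V:=2N\sum_{B\text{ active}}p(B)\mathcal D(p_B)\le2N^2\Psi_N(p)^2 .$$

Taking traces gives $N\,\mathbb E_p\|z''\|_{\rm Fr}^2\le dV$. By Markov's inequality, the expected number of sample points with $\|z''\|_{\rm Fr}^2>V/\log(2d)$ is at most $d\log(2d)$. We pay 1 for each of them, and replace both its loss function and its $z''$ by zero. Denote the truncated matrices by $\bar z_o$.

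Now apply Lemma A.2, grouping the sample points by active block. If block $B$ contains $N_B$ points, its entropy term has expectation at most

$$C\,\mathbb E\sqrt{N_B\,\mathcal D(p_B)\log(2d)+\sum_{o:\,\xi_o\in B}\chi(\xi_o)}\le C\sqrt{Np(B)\mathcal D(p_B)\log(2d)} .$$

These terms sum to at most $CN\sqrt{\log(2d)}\,\Psi_N(p)$.

For the remaining term, let $\hat V=\|\sum_o\operatorname{diag}(\bar z_o\bar z_o^\top,\bar z_o^\top\bar z_o)\|$. Lemma E.3(b) gives $\mathbb E\hat V\le(e-1)V+V$. Lemma E.3(a), applied conditionally on the sample, then gives

$$\mathbb E\Big\|\sum_o\gamma_o\bar z_o\Big\|\le\sqrt{2eV\log(2d)}\le CN\sqrt{\log(2d)}\,\Psi_N(p).$$

Adding the contributions proves the bound in expectation.

For the empirical bound, fix the sample and repeat the argument with $\hat p$ in place of $p$ and no truncation. Lemma A.3 is used with $q=\hat q=\hat p_B$, and $\hat V=N\mathsf V_{\hat p}(z'')\le V$ holds deterministically. ∎

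## B Proof of Theorem 3.2

**Preliminary discussion.** A large value of $\mathcal D(p)$ need not make learning hard, since it may be caused by a few rare entries. We therefore reduce the weights of entries with high leverage. If the average leverage is then small, at least half of the mass keeps its full weight and forms a block of small complexity. Otherwise we can build a hard learning problem. The lemmas used here are proved in Section C.

**Proposition B.1.** *There is a universal $C_0\ge1$ with the following property. Let $B$ be a subset of the support of $p$ with $\bar N:=Np(B)\ge d$, and let $0<\kappa\le\bar N$. Then at least one of the following holds.*

*(i) Some $A\subseteq B$ has $p(A)\ge p(B)/2$ and $\mathcal D(p_A)\le CL\kappa$.*

*(ii) We have $\sqrt{p(B)\kappa/N}\le C_0L^{5/2}(\mathcal E_N(p)+1/N)$.*

*Proof.* Apply Lemma C.2 to $q=p_B$. If $\mathbb E_q\tau\le\kappa/2$, then (i) holds.

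Otherwise apply Lemma C.3 with $J=\lceil2\bar N\rceil$. It provides $k\le6\bar N$, a number $\mu\le1$ and vectors $v_\xi\in\mathbb R^k$. Put $Q=1536L_0\kappa$. The fourth moment bound in that lemma implies

$$\mathbb E_q\big[\|v\|^2\,1\{\|v\|^2>Q\}\big]\le k\mu/2 .$$

Since $(k\mu)^2\le\mathbb E_q\|v\|^4$, it also implies $k\mu\le Q$.

Use Lemma C.1 with $\omega_\xi=\sqrt{w_\xi}$ on $\{\xi\in B:\|v_\xi\|^2\le Q\}$ and $\omega_\xi=0$ elsewhere. Under $p$, the resulting vectors have second moment matrix at most $p(B)\mu I$. Their mean squared norm is at least $p(B)k\mu/2\ge p(B)\kappa/(128L_0)$. Moreover,

$$(k+Q)(\bar N\mu+Q)\le8\bar NQ+Q^2\le CL^2\bar N\kappa .$$

Since $L_0\le CL$ and $K\le C\sqrt L$, Lemma C.1 yields

$$\mathcal E_N(p)+\frac1N\ge\frac{c\,p(B)\kappa}{L^{5/2}\sqrt{\bar N\kappa}}=\frac c{L^{5/2}}\sqrt{\frac{p(B)\kappa}N}.\qquad∎$$

*Proof of Theorem 3.2.* Put $\Delta=2C_0L^{5/2}(\mathcal E_N(p)+1/N)$, and let $B$ initially be the support of $p$.

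While $p(B)\ge\max(\Delta,d/N)$, apply Proposition B.1 with $\kappa=N\Delta^2/p(B)\le Np(B)$. Alternative (ii) would say $\Delta\le\Delta/2$, so (i) holds. Make $A$ a block and remove it from $B$. Its cost in (3) is at most

$$\sqrt{p(B)\,CL\kappa/N}=\sqrt{CL}\,\Delta .$$

Each step at least halves $p(B)$, so there are at most $1+\log_2N$ steps. Whatever remains forms one block, of cost at most $\Delta+d/N$. Hence $\Psi_N(p)\le CL^{3/2}\Delta+d/N$, which is the claim. ∎

**Remark.** A good partition can be found without knowing $\mathcal E_N(p)$. Run the procedure for each dyadic $\Delta\in[1/N,1]$, abandoning a run if $\mathbb E_q\tau>\kappa/2$ occurs. Keep the cheapest of the resulting partitions and the one-block partition. By the proof above, its cost satisfies the bound of Theorem 3.2. The candidates come from $O(\log^2(2N))$ convex–concave saddle point problems.

## C Lemmas for the proof of Theorem 3.2

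Call $M_1,\dots,M_k$ *admissible* if $\|\sum_a\theta_aM_a\|_*\le\|\theta\|$ for all $\theta\in\mathbb R^k$. We have $\langle U,T_\rho U\rangle\le\|U\|^2$, so $\|T_\rho^{1/2}W\|_*\le\|W\|_{\rm Fr}$ by duality. Therefore

$$(c_aT_\rho^{1/2}e_a)_{a\le k}\ \text{ is admissible if the }e_a\text{ are orthonormal and }|c_a|\le1.\tag{C.1}$$

**Lemma C.1.** *Let $M_1,\dots,M_k$ be admissible, let $\omega_\xi\in[0,1]$, and put $v_\xi=\omega_\xi(\langle M_a,z_\xi\rangle)_{a\le k}$. Suppose that $\mathbb E_pvv^\top\preceq\mu I$ and $\|v_\xi\|^2\le Q$ for all $\xi$, where $Q>0$. With $K=\sqrt{2\log(2N)}$,*

$$\mathcal E_N(p)+\frac1N\ge\frac{\mathbb E_p\|v\|^2}{2^{12}K\sqrt{(k+Q)(N\mu+Q)}} .$$

*Proof.* Draw $\theta$ uniformly from the sphere of radius $\sqrt k$ in $\mathbb R^k$. Then $M_\theta=k^{-1/2}\sum_a\theta_aM_a$ lies in $\mathbb B$. Put

$$u_\xi=(\langle M_a,z_\xi\rangle)_a,\qquad\eta_\xi=\|u_\xi\|/\sqrt k,\qquad\bar\eta_\xi=\min(1,\eta_\xi),\qquad s_\xi=\min(\tfrac12,K\eta_\xi).$$

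Since $K\ge1$, we have $\bar\eta_\xi/2\le s_\xi\le K\bar\eta_\xi$. Given $\theta$, let the label at $\xi$ be $s_\xi$ times a random sign with mean

$$\beta_\theta(\xi)=\Phi(\alpha\langle\theta,v_\xi\rangle),\qquad\text{where }\ \alpha=\frac1{64K\sqrt{N\mu+Q}} .$$

We compare an arbitrary algorithm with $M_\theta$ at each entry. If $u_\xi=0$, then $M_\theta$ has zero loss there and $v_\xi=0$. So fix $\xi$ with $u_\xi\ne0$, and drop it from the notation.

Put $t=\langle\theta,u\rangle/\|u\|$ and $\zeta=\alpha\|v\|\le1$. Then $M_\theta$ predicts $\eta t$, and $\beta_\theta=\Phi(\zeta t)$. The variable $t$ is symmetric with variance 1, and its even moments are at most those of a standard Gaussian. The Chernoff and Paley–Zygmund inequalities give

$$\mathbb P(|t|>K)\le1/N,\qquad\mathbb P(|t|\ge\tfrac12)\ge3/16 .$$

Let $[f]_s$ denote clipping to $[-s,s]$. A prediction $f$ has expected loss at this entry equal to

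$$\max(|\Phi(f)|,s)-\beta_\theta\,[f]_s .\tag{C.2}$$

*Loss of $M_\theta$.* The first term of (C.2) is at most $s+1\{|t|>K\}$. The product $\Phi(\zeta t)[\eta t]_s$ is nonnegative, and it is at least $\zeta\bar\eta/4$ when $|t|\ge\frac12$. Averaged over $\theta$, the loss is therefore at most

$$s+\frac1N-\frac3{64}\zeta\bar\eta .$$

*Loss of the algorithm.* Let $\hat f$ be its prediction clipped to $[-s,s]$. By (C.2), its average loss is at least $s-\mathbb E[\beta_\theta\hat f]$.

Let $\theta'$ be the reflection of $\theta$ in the hyperplane $u^\perp$. It has the same law as $\theta$, and $\|\theta-\theta'\|=2|t|$. At our fixed entry, $\beta_{\theta'}=-\beta_\theta$.

Signs with means $\beta,\beta'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(\beta-\beta')^2$. The divergence between the laws of the sample under $\theta$ and $\theta'$ is thus at most $\frac{16}3N\alpha^2\mu t^2$. By Pinsker's inequality, their total variation distance is at most $|t|/(32K)$. Writing $\bar f(\theta)=\mathbb E[\hat f\mid\theta]$, we obtain

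$$\mathbb E[\beta_\theta\hat f]=\tfrac12\mathbb E\big[\beta_\theta(\bar f(\theta)-\bar f(\theta'))\big]\le\mathbb E\Big[\zeta|t|\cdot s\cdot\frac{|t|}{32K}\Big]\le\frac{\zeta\bar\eta}{32}.$$

The average excess loss at the entry is consequently at least $\zeta\bar\eta/64-1/N$. Finally, $\bar\eta\ge\min(1,\|v\|/\sqrt k)\ge\|v\|/\sqrt{k+Q}$. Averaging over $\xi\sim p$ proves the lemma. ∎

**Lemma C.2.** *Let $q$ be a distribution with support $B$, and let $\kappa>0$. There are weights $w:B\to(0,1]$ and $\rho\in\mathcal P$ such that, with*

$$\phi_\xi=\sqrt{w_\xi}\,T_\rho^{1/2}z_\xi,\qquad\Lambda=\mathbb E_q\,\phi\otimes\phi,\qquad\tau_\xi=\langle\phi_\xi,(I+\Lambda)^{-1}\phi_\xi\rangle,$$

*we have $\tau_\xi\le\kappa$ on $B$. If moreover $\mathbb E_q\tau\le\kappa/2$, then $A=\{\xi:w_\xi=1\}$ satisfies $q(A)\ge\frac12$ and $\mathcal D(q_A)\le\kappa(1+\log(1+R^2))$.*

*Proof.* Choose $U>0$ with $e^{-U}R^2<\kappa$. For $u\in[0,U]^B$, let $\Sigma(u)=\mathbb E_q[e^{-u_\xi}z_\xi\otimes z_\xi]$ and

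$$F(u,\rho)=\log\det\big(I+T_\rho\Sigma(u)\big)+\kappa\,\mathbb E_qu_\xi .$$

This function is continuous, and it is concave in $\rho$. By the Cauchy–Binet formula, the determinant is a polynomial in the variables $e^{-u_\xi}$ with nonnegative coefficients. Its logarithm is therefore convex in $u$. Take a saddle point $(u,\rho)$, minimising in $u$ and maximising in $\rho$ (Lemma E.5), and put $w=e^{-u}$.

We have $\partial F/\partial u_\xi=q_\xi(\kappa-\tau_\xi)$. Since $\tau_\xi\le w_\xi R^2$, this derivative is positive when $u_\xi=U$, so that value cannot occur at the minimum. The optimality conditions now give $\tau_\xi\le\kappa$, with equality whenever $w_\xi<1$.

Suppose $\mathbb E_q\tau\le\kappa/2$. Then $\kappa\,q(B\setminus A)\le\kappa/2$, so $q(A)\ge\frac12$ and $\Sigma_{q_A}\preceq2\Sigma(u)$. Because $\rho$ maximises $F(u,\cdot)$,

$$\mathcal D(q_A)\le2\max_{\rho'}\log\det(I+T_{\rho'}\Sigma(u))=2\log\det(I+\Lambda).$$

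Each eigenvalue $\lambda$ of $\Lambda$ is at most $R^2$, so $\log(1+\lambda)\le(1+\log(1+R^2))\frac\lambda{1+\lambda}$. The numbers $\frac\lambda{1+\lambda}$ sum to $\mathbb E_q\tau$, which completes the proof. ∎

The operator $\Lambda$ may have $d_1d_2$ tiny eigenvalues. Using all of them in Lemma C.1 would require a sample of size about $d_1d_2$. The next lemma reduces the dimension, by replacing $\rho$ with an average of pairs of rank at most one.

**Lemma C.3.** *In the setting of Lemma C.2, suppose $\mathbb E_q\tau>\kappa/2$. Let $J\ge\max(2d,\kappa)$ be an integer and $L_0=\lceil\log_2(16d^2)\rceil$. There are $k\le2J$, $\mu\in(0,1]$ and admissible $M_1,\dots,M_k$ such that $v_\xi=\sqrt{w_\xi}(\langle M_a,z_\xi\rangle)_{a\le k}$ satisfies*

$$\mathbb E_qvv^\top=\mu I,\qquad k\mu\ge\frac\kappa{64L_0},\qquad\mathbb E_q\|v\|^4\le768L_0\kappa\,k\mu .$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$, padded with zeros, and let $e_a$ be corresponding orthonormal eigenvectors.

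**Case 1: $\sum_{a\le2J}\min(1,\lambda_a)\ge\kappa/4$.** At most $d^2$ terms are nonzero, and $\sum_{a\le d^2}1/a\le L_0$. So some $k\le2J$ has $k\min(1,\lambda_k)\ge\kappa/(4L_0)$. Put $\mu=\min(1,\lambda_k)$ and $M_a=\sqrt{\mu/\lambda_a}\,T_\rho^{1/2}e_a$ for $a\le k$.

This family is admissible by (C.1), and $\mathbb E_qvv^\top=\mu I$. Since $\mu/\lambda_a\le2/(1+\lambda_a)$, we have $\|v_\xi\|^2\le2\tau_\xi\le2\kappa$. Thus $\mathbb E_q\|v\|^4\le2\kappa\,k\mu$.

**Case 2: $\sum_{a\le2J}\min(1,\lambda_a)<\kappa/4$.** The number $h$ of eigenvalues above 1 is then less than $J/4$. Since $\sum_a\frac{\lambda_a}{1+\lambda_a}=\mathbb E_q\tau>\kappa/2$, we also have $\sum_{a>2J}\lambda_a>\kappa/4$.

*Step 1: removing the large eigenvalues.* For $a\le h$, the vector $e_a$ lies in the range of $T_\rho^{1/2}$. Choose $H_a$ with $T_\rho^{1/2}H_a=e_a$, and put

$$\tilde z_\xi=\sqrt{w_\xi}\,z_\xi-\sum_{a\le h}\langle\phi_\xi,e_a\rangle H_a .$$

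Then $T_\rho^{1/2}\tilde z_\xi$ is the projection of $\phi_\xi$ onto the span of $(e_a)_{a>h}$. Hence

$$\langle\tilde z_\xi,T_\rho\tilde z_\xi\rangle\le2\tau_\xi\le2\kappa .\tag{C.3}$$

Let $\tilde\Sigma=\mathbb E_q\tilde z\otimes\tilde z$ and $\mathcal K(\rho')=\tilde\Sigma^{1/2}T_{\rho'}\tilde\Sigma^{1/2}$, which is linear in $\rho'$. Write $\operatorname{tail}_J$ for the sum of all eigenvalues except the largest $J$. The eigenvalues of $\mathcal K(\rho)$ are $\lambda_{h+1},\lambda_{h+2},\dots$, so

$$\operatorname{tail}_J\mathcal K(\rho)>\kappa/4 .\tag{C.4}$$

*Step 2: sampling $\rho$.* Work in eigenbases of $\rho_1$ and $\rho_2$. Let $f_1=\rho_1^{1/2}\sigma^1$ and $f_2=\rho_2^{1/2}\sigma^2$, where $\sigma^1,\sigma^2$ are independent uniform sign vectors. The pair $(f_1f_1^\top,f_2f_2^\top)$ lies in $\mathcal P$ and has mean $\rho$. Let $\rho^{(i)}$ be the average of $2^i$ independent copies, and put

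$$t_i=\mathbb E\operatorname{tail}_J\mathcal K(\rho^{(i)}).$$

The operator $T_{\rho^{(0)}}$ has rank at most $d_1+d_2\le J$, so $t_0=0$.

The components of $\rho^{(L_0)}$ are $\rho_1^{1/2}P_1\rho_1^{1/2}$ and $\rho_2^{1/2}P_2\rho_2^{1/2}$, where $P_1,P_2$ are averages of outer products of sign vectors. We have

$$\mathbb E\big(\|P_1-I\|_{\rm Fr}^2+\|P_2-I\|_{\rm Fr}^2\big)\le2d^2\,2^{-L_0}\le\tfrac18 .$$

By Markov's inequality, both $P_1$ and $P_2$ dominate $I/2$ with probability at least $\frac12$. On that event $\mathcal K(\rho^{(L_0)})\succeq\mathcal K(\rho)/2$. Thus (C.4) gives $t_{L_0}\ge\kappa/16$.

Next, $\mathcal K(\rho^{(i)})$ is the average of two copies of $\mathcal K(\rho^{(i-1)})$. Lemma E.4 gives $\mathbb E\operatorname{tail}_{2J}\mathcal K(\rho^{(i)})\le t_{i-1}$. Let $\nu^{(i)}$ be the $J$-th largest eigenvalue of $\mathcal K(\rho^{(i)})$. Then

$$t_i\le t_{i-1}+J\,\mathbb E\nu^{(i)} .$$

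Summing over $1\le i\le L_0$, we find an $i$ with $J\,\mathbb E\nu^{(i)}\ge\kappa/(16L_0)$. Fix this $i$.

*Step 3: controlling fourth moments.* The quantity

$$\langle\tilde z_\xi,T_{\rho^{(0)}}\tilde z_\xi\rangle=\|\tilde z_\xi^\top f_1\|^2+\|\tilde z_\xi f_2\|^2$$

is the squared norm of a Rademacher sum of Euclidean vectors. Its second moment is at most three times its squared mean, and hence at most $12\kappa^2$ by (C.3). By convexity, the same bound holds for $\rho^{(i)}$.

So $\mathcal Y=\mathbb E_q\langle\tilde z,T_{\rho^{(i)}}\tilde z\rangle^2$ has mean at most $12\kappa^2$, and

$$\mathbb E\Big[J\nu^{(i)}-\frac{\mathcal Y}{384L_0\kappa}\Big]\ge\frac\kappa{32L_0}.$$

There is therefore a realisation $\rho'$ of $\rho^{(i)}$, with corresponding eigenvalue $\nu$, such that

$$J\nu\ge\frac\kappa{32L_0},\qquad\mathcal Y\le384L_0\kappa\,J\nu .\tag{C.5}$$

*Step 4: choosing the matrices.* Put $\phi'_\xi=T_{\rho'}^{1/2}\tilde z_\xi$. The operator $\Lambda'=\mathbb E_q\phi'\otimes\phi'$ has the same eigenvalues as $\mathcal K(\rho')$. Inside the span of its top $J$ eigenvectors, take the subspace orthogonal to $T_{\rho'}^{1/2}H_1,\dots,T_{\rho'}^{1/2}H_h$. Its dimension $k$ satisfies $J/2\le k\le J$.

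Choose an orthonormal basis $(e'_a)$ of this subspace that diagonalises the quadratic form of $\Lambda'$. The diagonal values $\nu_a$ are at least $\nu$. Set

$$\mu=\min(1,\nu),\qquad M_a=\sqrt{\mu/\nu_a}\;T_{\rho'}^{1/2}e'_a .$$

These matrices are admissible by (C.1). They are orthogonal to $H_1,\dots,H_h$, so

$$v_{\xi,a}=\langle M_a,\tilde z_\xi\rangle=\sqrt{\mu/\nu_a}\,\langle e'_a,\phi'_\xi\rangle .$$

It follows that $\mathbb E_qvv^\top=\mu I$ and $\|v\|^2\le(\mu/\nu)\|\phi'\|_{\rm Fr}^2$. Using (C.5) and $\mu/\nu\le1$, we conclude that

$$k\mu\ge\tfrac12\min(J,J\nu)\ge\frac\kappa{64L_0},\qquad\mathbb E_q\|v\|^4\le\frac\mu\nu\,\mathcal Y\le768L_0\kappa\,k\mu .\qquad∎$$

## D Proofs of Propositions 3.4, 3.5 and 3.6

*Proof of Proposition 3.4.* Fix $\rho$, and let $\lambda_a$ be the eigenvalues of $T_\rho^{1/2}\Sigma_qT_\rho^{1/2}$ in decreasing order. Since $\log(1+\lambda)\le\sqrt\lambda$,

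$$\sum_a\log(1+\lambda_a)\le\|T_\rho^{1/2}\Sigma_q^{1/2}\|_*\le\sqrt{\operatorname{Tr}T_\rho\operatorname{Tr}\Sigma_q}\le\frac{\ell\mathcal M}b\sqrt{d\,\Gamma_q}.$$

This proves (a). For (b), let $\Pi$ project onto the orthogonal complement of the span of the $T_\rho^{1/2}z'_\xi$. By Lemma E.4 and (2),

$$\sum_{a>h}\lambda_a\le\mathbb E_q\|\Pi T_\rho^{1/2}z''\|_{\rm Fr}^2\le\mathsf V_q(z'').$$

Use $\log(1+\lambda_a)\le\lambda_a$ for $a>h$, and $\lambda_a\le R^2$ for $a\le h$. ∎

*Proof of Proposition 3.5.* Under both distributions, let $y$ be uniform on the standard basis of $\mathbb R^k$ and independent of $x\in\mathbb R^{k+1}$.

- Under $p$, let $x=e_0$ with probability $1-1/k$, and $x=e_i$ with probability $1/k^2$ for each $1\le i\le k$.
- Under $p'$, let $x$ be uniform on the $2k$ vectors $\sqrt{1-1/k}\,e_0\pm e_i/\sqrt k$.

Take all these vectors as the rows of $X$. In both cases $\mathbb Exx^\top=\operatorname{diag}(1-1/k,k^{-2},\dots,k^{-2})$, so $\Sigma_p=\Sigma_{p'}$.

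Under $p$, use the blocks $\{x=e_0\}$ and $\{x\ne e_0\}$. Their matrices $z_\xi$ span spaces of dimensions $k$ and $k^2$, and the second block has mass $1/k$. Proposition 3.4(b) gives $\Psi_N(p)\le2\sqrt{k\log(1+k^4)/N}$. Now apply (4).

Under $p'$, use the $k^2$ matrices $e_ie_j^\top/\sqrt k$ with $1\le i,j\le k$. They are admissible because their combinations have rank at most $k$. With $\omega\equiv1$, we have $\|v\|^2=k^2$ and $\mathbb Evv^\top=I$. Lemma C.1, in dimension $k^2$ with $Q=k^2$ and $\mu=1$, gives the lower bound. ∎

*Proof of Proposition 3.6.* Let $\ell=b=1$, $N=d^2$ and $\mathcal M=s=\lceil d^{1-\epsilon/2}\rceil$. Give mass $s/(Nd)$ to each of $d$ entries with feature matrices $e_1e_1^\top,\dots,e_de_d^\top$. Put the remaining mass on an entry with zero features. Every predictor in the class has mean absolute value at most $s^2/(Nd)$. Predicting zero therefore shows that $\mathcal E_N(p)\le4d^{1-\epsilon}/N$.

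Now take the loss $l_0$ and independent uniform labels $\pm\frac12$. Every predictor has risk $\frac12$. Let $W$ be the number of the $d$ entries that are sampled exactly once. Fitting the labels of $\min(W,s)$ of them, and predicting zero elsewhere, gives $\mathrm{Gap}\ge\min(W,s)/(2N)$.

We have $\mathbb EW\ge s/e$ and $\mathbb EW^2\le2s^2$. The Paley–Zygmund inequality then gives $\mathbb E\,\mathrm{Gap}\ge cd^{1-\epsilon/2}/N$. Since $L=O(\log d)$, letting $d\to\infty$ proves the claim. ∎

## E Low-level lemmas

The following known results were used above.

**Lemma E.1** ([16, Theorem 3.3 and its proof]). *For a loss with values in $[0,1]$, we have $\mathbb E\,\mathrm{Gap}\le2\,\mathbb E\widehat{\mathfrak R}$. Each of the following holds with probability at least $1-\delta$:*

$$\mathrm{Gap}\le\mathbb E\,\mathrm{Gap}+\sqrt{\frac{\log(1/\delta)}{2N}},\qquad\mathrm{Gap}\le2\widehat{\mathfrak R}+3\sqrt{\frac{\log(2/\delta)}{2N}}.$$

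**Lemma E.2** ([17, Theorems 7.2.11, 7.4.1 and 8.1.3]). *Let $\Theta,\Theta'$ be centred Gaussian processes on the same index set. Let $\mathcal N(\epsilon)$ be its covering number in the metric $\|\Theta_s-\Theta_t\|_{L^2}$.*

- *Sudakov–Fernique: if every increment of $\Theta$ has variance at most that of the corresponding increment of $\Theta'$, then $\mathbb E\sup\Theta\le\mathbb E\sup\Theta'$.*
- *Sudakov and Dudley: $c\sup_{\epsilon>0}\epsilon\sqrt{\log\mathcal N(\epsilon)}\le\mathbb E\sup\Theta\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.*

**Lemma E.3** ([18, Theorems 4.1.1 and 5.1.1]).

*(a) A centred Gaussian $d_1\times d_2$ matrix $W$ satisfies $\mathbb E\|W\|\le\sqrt{2\mathsf V(W)\log(d_1+d_2)}$.*

*(b) If $A_o$ are independent positive semidefinite $D\times D$ matrices with $\|A_o\|\le\beta$, then $\mathbb E\|\sum_oA_o\|\le(e-1)\|\sum_o\mathbb EA_o\|+\beta\log D$.*

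**Lemma E.4** (Ky Fan's principle; see [19]). *For $A\succeq0$, the number $\operatorname{tail}_JA$ is the minimum of $\operatorname{Tr}(\Pi A)$ over orthogonal projections $\Pi$ of corank at most $J$.*

In particular, $\operatorname{tail}_J$ is monotone. Intersecting the ranges of two minimising projections gives $\operatorname{tail}_{2J}(A+A')\le\operatorname{tail}_JA+\operatorname{tail}_JA'$ for $A,A'\succeq0$.

**Lemma E.5** ([20]). *A continuous convex–concave function on a product of two nonempty compact convex subsets of Euclidean spaces has a saddle point.*

## F Discussion and future directions

### F.1 Scope of the lower bound

Theorem 3.2 fixes the features and the sampling distribution, and takes the worst case over labels. It does not rule out faster rates for noiseless targets or strongly convex losses. It also makes no claim about the cost of computing $\hat Z_S$.

The small additive term $d/N$ depends on the geometry of the nuclear norm, which enters through Lemma C.3. For comparison, take identity side information, uniform sampling and a Frobenius ball of radius $\sqrt N$, with $d\ll N\ll d^2$. That ball can fit random labels $\pm\frac12$ on all entries sampled once, so its gap is of constant order. Yet predicting zero has excess risk at most $\sqrt N/d$. The analogue of (6) is therefore false for Frobenius balls.

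### F.2 Open directions

- What is the smallest power of $L$ for which (6) holds? We have not tried to optimise it.
- Does a localised version of $\Psi_N$ give the rate of every instance for the square loss?
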